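\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Square-Root Bidding:\\ Machine Learning on Arbitrary Spot Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who trains a model on spot instances must choose both a learning algorithm and a bidding strategy. Existing theory fixes the algorithm to be SGD, assumes independent prices with a known distribution, and optimizes one or two bids. We remove all of these restrictions for smooth, strongly convex empirical risk minimization. Our policy runs an accelerated method with geometrically spaced batch sizes, and bids in proportion to $1/\sqrt{k}$ for a batch of $k$ gradients. It needs no price model. On every price path it competes with all randomized first-order algorithms that have the same budget and deadline and know all future prices. If one of them reduces the error by a factor $e^{-R}$, our policy can reduce it by $e^{-R/\rho}$, where $\rho$ is polylogarithmic in the dataset size. For ill-conditioned problems with adequate supply and prices that vary by a factor $\Phi$, we obtain $\rho=O(\log^3\Phi)$, independent of the size of the problem. Up to such logarithmic losses, we also show that a restriction to $r$ distinct bids costs a factor $\Phi^{1/r}$, determine the minimum cost for every i.i.d.\ price distribution, and find the competitive ratio under a hard deadline.
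\end{abstract}

\section{Introduction}

Cloud providers sell spare capacity at fluctuating prices, and a worker rented in this way runs only while its bid covers the current price. Training jobs are natural customers for such capacity, but they are not a fixed quantity of work. Gradients bought at the same moment cannot depend on each other's results. The value of a burst of cheap workers therefore depends on what was computed before it, and on how well the learning algorithm can use it afterwards.

Zhang, Wang, Joshi, and Joe-Wong~\cite{volatile} posed the resulting three-way problem: minimize the cost of training, subject to limits on the error and the completion time. They solved it for an error bound of synchronous stochastic gradient descent (SGD), with i.i.d.\ prices and one or two bids. They proposed time-varying bids and a separate bid for each worker as next steps. Their work leaves the underlying questions open. How cheaply can a model be trained by \emph{any} algorithm? How should one bid when prices follow no known model? Do more than two bids matter?

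We answer these questions, up to logarithmic factors, for convex losses and a strongly convex empirical risk. The answers have a common source. Let $\kappa$ be the condition number. For every scale $k$ up to the dataset size and $\kappa$, training needs the equivalent of about $\sqrt{\kappa/k}$ batches of $k$ gradients per constant-factor reduction of the error. Small batches are needed often but contain few gradients, so they should be bought even at a high price. Large batches contain most of the gradients, but they are needed rarely and can wait for a low price. Giving each scale an equal share of the budget leads to a bid proportional to $1/\sqrt{k}$. Our contributions are as follows.

\begin{enumerate}[wide,labelwidth=!,labelindent=0pt]
\item \emph{Identifying what training must buy (Section~\ref{sec:error}).} We develop two tools: an accelerated method that uses many batch sizes, and a lower bound that tracks the progress of any algorithm at all scales at once.

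\item \emph{Bidding without a price model (Section~\ref{sec:bids}).} Our main result, Theorem~\ref{thm:main}, shows that square-root bids compete with every combination of algorithm and purchasing strategy on every market, even if the competitor sees the future. When a deadline is given in place of a budget, we show that the competitive ratio is of order $\sqrt\Phi$, up to logarithmic losses, for prices in $[1,\Phi]$.

\item \emph{Determining the optimal cost and number of bids (Section~\ref{sec:iid}).} For i.i.d.\ prices we express the minimum cost over all algorithms through the price quantiles. We also show that the worst-case penalty for using $r$ bids is $\Phi^{1/r}$, up to powers of $\log\Phi$. Thus two bids can be polynomially suboptimal whatever algorithm they are paired with.
\end{enumerate}

\section{Related Work}

{\bf Bidding for cloud resources} has mostly been studied for jobs with a prescribed amount of work. Zheng et al.~\cite{bidcloud} optimize bids for a known price distribution, and \cite{cantbelate,bhuyan} switch online between spot and on-demand instances to meet a deadline. The closest work is~\cite{volatile}, which ties bids to the training error but gives no lower bound over learning algorithms. The ratio $\sqrt\Phi$ for buying a fixed quantity at adversarial prices is classical~\cite{elyaniv,lorenz}. Theorem~\ref{thm:deadline} combines that reservation-price argument with our main theorem.

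{\bf Variance reduction}~\cite{svrg} reuses one large batch over many iterations. Katyusha~\cite{katyusha} accelerates it by pulling the iterate towards a snapshot, using two batch sizes. Jin et al.~\cite{reuse} study the trade-off between full-batch and single-sample queries. Our gradient estimator is the nested estimator of Zhou, Xu, and Gu~\cite{snvrg}, which was designed for non-convex problems. We accelerate it by placing a Katyusha-type pull and a proximal anchor, as in gradient sliding~\cite{sliding}, at every level. Dividing a budget equally among geometric scales is familiar from universal restart schedules~\cite{luby}.

{\bf Lower bounds for parallel optimization} are known for oracle graphs~\cite{graph}, for arbitrary worker speeds~\cite{tyurin}, and for non-convex finite sums on heterogeneous workers~\cite{freya}. In these models the computing resources are given and have no price. Our hard instance builds on the chain with dead zones of Woodworth and Srebro~\cite{ws}, and on the probabilistic progress argument of~\cite{arjevani}. We let the links of a single chain be hidden to different degrees, which makes one instance distribution hard for all price paths.

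\section{Error Analysis of Training with Volatile Workers}\label{sec:error}

Section~\ref{sec:model} gives the model. Section~\ref{sec:method} shows that a certain pattern of batches suffices for training, and Section~\ref{sec:need} bounds what any algorithm can do with its purchases. All proofs are in the Appendix.

\subsection{Training and Market Model}\label{sec:model}

We minimize the empirical risk $G(w)=\frac1N\sum_{s=1}^N f_s(w)$ over $w\in\mathbb{R}^d$. Its minimizer is $w^*$, and the error of $w$ is $G(w)-G^*$, where $G^*=G(w^*)$.

\begin{asmp}[Losses]\label{as:loss}
Each $f_s$ is convex and has an $L$-Lipschitz gradient, $G$ is $\mu$-strongly convex, and $G(0)-G^*\le\Delta$.
\end{asmp}

An \emph{instance} is any such family of losses, in any dimension. We take $N\ge4$, $\kappa=L/\mu\ge4$, and a target error $0<\epsilon\le\Delta$. We write
\[
R=\ln(2\Delta/\epsilon),\qquad \lambda=1+\max\{0,\ln(N/\kappa)\}.
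\]
The symbols $c$, $C$, and $O(\cdot)$ involve absolute constants only.

{\bf Markets.} In slot $t=1,2,\dots$, up to $n_t$ workers are offered at a price $p_t\ge0$ each. A worker returns $f_s(x)$ and $\nabla f_s(x)$ for one query $(s,x)$, and any worker can access any sample. A \emph{market} is a random sequence $(p_t,n_t)$ with bounded supplies $n_t$ and an otherwise arbitrary law. It does not depend on the instance or on the user's actions. Deterministic paths are included, and $n_t=0$ represents an outage.

{\bf Policies.} In slot $t$ a policy buys $y_t\le n_t$ workers and pays $p_ty_t$. It chooses their queries using the answers from earlier slots. It may randomize, send different points to different workers, and compute without limit. A \emph{clairvoyant} policy sees the whole market in advance, while an \emph{online} policy sees it only up to the current slot.

A policy \emph{attains $(\epsilon,B,\theta)$ with probability $q$} if
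\begin{itemize}
\item it never pays more than $B$, whatever answers it receives; and
\item on every instance, its output after slot $\theta$ has error at most $\epsilon$ with probability at least $q$.
\end{itemize}
When $q$ is omitted it equals $2/3$. This covers the constraints in expectation used in~\cite{volatile}. By Markov's inequality, a policy whose expected error, cost, and time are at most $\epsilon$, $B$, and $\theta$ attains $(9\epsilon,9B,9\theta)$ after truncation.

\subsection{Error Convergence with Many Batch Sizes}\label{sec:method}

Let $P$ be the largest power of two with $P^2\le\min\{N,\kappa\}$, and choose an integer $1\le H\le\log_2P$. The method has levels $0,\dots,H$, with periods $P_\ell$ and batch sizes $k_\ell$ given by
\begin{align*}
P_0&=1, & k_0&=P/2^H,\\
P_\ell&=2^\ell k_0, & k_\ell&=P_\ell^2\qquad(1\le\ell<H),\\
P_H&=P, & k_H&=N.
\end{align*}
The \emph{level} of an integer $j\ge0$ is $\nu_j=\max\{\ell:P_\ell\text{ divides }j\}$. Set $\omega_\ell=1/(2P_\ell)$ for $\ell\ge1$, set $\omega_0=1-\sum_{\ell\ge1}\omega_\ell\ge\frac12$, and let $\gamma=1/(7\sqrt\kappa)$.

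Start from $w_0=z_0=0$. In iteration $j=0,1,\dots$, let $a_\ell=P_\ell\lfloor j/P_\ell\rfloor$ and form
\[
\bar w=\sum_{\ell=0}^H\omega_\ell w_{a_\ell},\quad
\bar z=\sum_{\ell=0}^H\omega_\ell z_{a_\ell},\quad
x_j=\frac{\bar w+\gamma\bar z}{1+\gamma}.
\]
The gradient estimate is $g_j=\sum_{\ell=0}^H g^{(\ell)}$, with the following terms. All samples are drawn uniformly and independently.
\begin{itemize}
\item $g^{(0)}$ averages $\nabla f_s(x_j)-\nabla f_s(w_{a_1})$ over $k_0$ fresh samples.
\item For $1\le\ell<H$, $g^{(\ell)}$ averages $\nabla f_s(w_{a_\ell})-\nabla f_s(w_{a_{\ell+1}})$ over $k_\ell$ samples. It is computed in iteration $a_\ell$ and then stored.
\item $g^{(H)}=\nabla G(w_{a_H})$ is computed in iteration $a_H$ and then stored.
\end{itemize}
The update is
\begin{equation}\label{eq:update}
z_{j+1}=\frac{\bar z+\gamma x_j-\gamma g_j/\mu}{1+\gamma},\quad
w_{j+1}=\frac{\bar w+\gamma z_{j+1}}{1+\gamma}.
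\end{equation}
For $1\le\ell<\nu_j$ we have $a_\ell=a_{\ell+1}=j$, so $g^{(\ell)}=0$ needs no computation. Hence iteration $j$ needs at most $3k_{\nu_j}$ gradients, and all of its queries are known when it begins.

\begin{thm}[Error Bound]\label{thm:error}
Under Assumption~\ref{as:loss}, for every $j\ge0$,
\[
\E[G(w_j)-G^*]\le2\Delta\exp\Big(-\frac{j}{7(H+2)\sqrt\kappa}\Big).
\]
\end{thm}

From now on, $J$ is the least multiple of $P$ that is at least $7(H+2)\sqrt\kappa R$. Then $w_J$ has expected error at most $\epsilon$, and
\begin{equation}\label{eq:J}
J\le23H\sqrt\kappa R.
\end{equation}
Exactly $J/P_\ell$ of the iterations $0,\dots,J-1$ have level at least $\ell$.

\subsection{What Every Algorithm Must Buy}\label{sec:need}

Our hard instance is a chain of links that must be found in order. Link $i$ appears in about a fraction $1/h_i$ of the samples. A rare link takes many queries to find, but finding it also permits a larger drop in the error.

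\begin{lem}[Hidden Links]\label{lem:links}
Let $h_1,\dots,h_m\in\{1,\dots,N\}$ and $\delta>0$. Suppose a clairvoyant policy attains $(\epsilon',B,\theta)$ with probability $q$, where
\begin{equation}\label{eq:floor}
\epsilon'<\frac\Delta8\prod_{i=1}^m\Big(1+4\sqrt{h_i/\kappa}\Big)^{-6}.
\end{equation}
Then the policy can be run on simulated answers, which depend only on its queries so far and on randomness independent of the market. This run has a counter $0=I_0\le I_1\le\dots\le I_\theta\le m$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The counter rises by at most one per slot, and only if $y_t>0$. Moreover, $\Prob(I_\theta=m)\ge q-\delta$.
\item Say that link $i$ is crossed when the counter reaches $i$. Let $U$ be an interval of slots and let $h\ge1$, both determined by the market. The number $X$ of links with $h_i\ge h$ crossed during $U$ satisfies, conditionally on the market,
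\[
\E X\le1+\frac6h\,\E\sum_{t\in U}\min\{y_t,h\}.
\]
The term $1$ can be dropped if $U$ starts at slot $1$.
\end{enumerate}
\end{lem}

Taking all $h_i$ equal gives one demand for each scale.

\begin{lem}[Demand at Scale $k$]\label{lem:demand}
Let $N\le\kappa$, $R\ge50$, and $V=\sqrt\kappa R/1200$. Suppose a clairvoyant policy attains $(\epsilon,B,\theta)$. For each $k\in\{1,\dots,N\}$, it has a simulated run as in Lemma~\ref{lem:links} in which
\begin{equation}\label{eq:demand}
\E\sum_{t\le\theta}\min\{y_t,k\}\ge V\sqrt k.
\end{equation}
\end{lem}

The cases $k=1$ and $k=N$ are the familiar bounds on the number of rounds and on the number of gradients~\cite{ws}. The intermediate cases are the reason that many bids are needed.

\section{Optimizing Bids on Arbitrary Markets}\label{sec:bids}

The number of levels must be large enough for the volatility of the market.

\begin{asmp}[Number of Levels]\label{as:H}
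At least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $H=\log_2P$, so that $k_0=1$.
\item All prices lie in some interval $[p,2^Hp]$, and every nonzero supply is at least $3k_0$.
\end{enumerate}
\end{asmp}

Case (i) places no condition on the market. If prices vary by a factor $\Phi\ge2$ and nonzero supplies are at least $3\sqrt N$, the assumption holds with $H=\min\{\lceil\log_2\Phi\rceil,\log_2P\}$.

\subsection{Bidding with a Budget}

{\bf The Square-Root Policy.} Given $\epsilon$ and a budget $B$, set
\begin{equation}\label{eq:bids}
\beta=\frac{B}{3(H+1)J},\qquad b_\ell=\frac{\beta P_\ell}{k_\ell}\quad(0\le\ell\le H).
\end{equation}
Thus $b_\ell=\beta/\sqrt{k_\ell}$ for $1\le\ell<H$, and $b_0\ge2^Hb_H$.

Run $J$ iterations of \eqref{eq:update}. During iteration $j$, bid $b_{\nu_j}$ for as many workers as there are gradients still missing. A slot with $p_t\le b_{\nu_j}$ supplies up to $n_t$ of them. Once all have arrived, the next iteration starts in the next slot.

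The iterations of level $\ell$ cost at most $(J/P_\ell)\,3k_\ell b_\ell=B/(H+1)$ in total, so the policy never exceeds its budget. Its completion time is a function of the market alone. When it completes, its expected error is at most $\epsilon$ by Theorem~\ref{thm:error}.

\begin{thm}[Near-Optimality on Every Market]\label{thm:main}
There is an absolute constant $C_0$ such that the following holds under Assumptions~\ref{as:loss} and~\ref{as:H}. Let $B>0$ and $\delta\in(0,1)$. Suppose some clairvoyant policy attains $(\epsilon',B,\theta)$ with probability $q$, where
\begin{equation}\label{eq:aug}
\ln\frac{\Delta}{\epsilon'}\ge\frac{C_0}{\delta}\,H^2(H+\lambda)\ln\frac{2\Delta}{\epsilon}.
\end{equation}
Then the square-root policy for $(\epsilon,B)$ completes by slot $\theta-J$ with probability at least $q-\delta$.
\end{thm}

On a deterministic path, completing on time has probability $0$ or $1$. Taking $q=2/3$ and $\delta=1/2$ therefore shows that the policy completes on time with certainty. The policy does not know $\theta$, so the guarantee holds for all deadlines at once.

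\begin{remark}[Size of the Loss]
The two policies have the same budget, deadline, and market. The loss is a factor $O(H^2(H+\lambda))$ in the logarithm of the error reduction. It is always $O(\log^3N)$. If $N\le\kappa$, prices vary by a factor $\Phi$, and nonzero supplies are at least $3\sqrt N$, then it is $O(\log^3\Phi)$. For a fixed price range, the policy is then optimal within a constant factor that does not depend on $N$, $\kappa$, $\epsilon$, $B$, or $\theta$.
\end{remark}

The proof gives the hard chain the same pattern of levels as our iterations. While our policy waits for a batch of level $\ell$, the competitor meets a link of that rarity after at most $P_\ell$ links. It must then wait as well, or pay more than $b_\ell$ per query. The bids \eqref{eq:bids} make the second option cost $\Omega(\beta)$ per link of progress, at every level.

\subsection{Bidding with a Hard Deadline}

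Now suppose that the user has a deadline and no budget. Let $N\le\kappa$ and $n_t=3N$, and let the prices form an arbitrary path in $[1,\Phi]$, with $\Phi\ge2$. Take $H=\min\{\lceil\log_2\Phi\rceil,\log_2P\}$. Let $\epsilon'$ give equality in \eqref{eq:aug} with $\delta=1/2$. Write $\OPT$ for the infimum of the budgets $B$ such that a clairvoyant policy attains $(\epsilon',B,\theta)$ on the path.

\begin{thm}[Competitive Ratio]\label{thm:deadline}
For $\theta\ge J$, there is an online policy that reaches expected error $\epsilon$ by slot $\theta$ and pays at most $\sqrt\Phi\cdot\OPT$ on every path. Conversely, let $R\ge50$ and $\theta\ge CH^4\sqrt\kappa R$. Every online policy needs a budget of at least $cH^{-5}\sqrt\Phi\cdot\OPT$ on some path to attain error $\epsilon$ by slot $\theta$.
\end{thm}

Thus foreknowledge of prices gives a polynomial advantage when minimizing cost under a deadline. By Theorem~\ref{thm:main}, its advantage is only logarithmic once the budget is given.

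\section{Optimal Cost and Number of Bids}\label{sec:iid}

In this section $N\le\kappa$, $R\ge50$, and $n_t=3N$. As in~\cite{volatile}, prices are i.i.d.\ with distribution function $F$. Let $F^{-1}(u)=\inf\{p:F(p)\ge u\}$, which is infinite for $u>1$, and define
\[
\Gamma(v,\theta)=\max_{k\in\{1,\dots,N\}}v\sqrt k\;F^{-1}\Big(\frac{v}{\theta\sqrt k}\Big).
\]

\begin{thm}[Minimum Cost]\label{thm:iid}
Let $H$ satisfy Assumption~\ref{as:H}. Every clairvoyant policy that attains $(\epsilon,B,\theta)$ has
\[
B\ge\Gamma(c\sqrt\kappa R,\theta).
\]
A square-root policy attains $(\epsilon,B,\theta)$ with
\[
B\le\Gamma(CH^2\sqrt\kappa R,\theta),
\]
whenever the right-hand side is finite.
\end{thm}

\begin{remark}[Dependence on the Dataset Size]
If $F(p)=p^\alpha$ on $[0,1]$ and $v\le\theta$, then
\[
\Gamma(v,\theta)=v\,(v/\theta)^{1/\alpha}\max\{1,N^{(1-1/\alpha)/2}\}.
\]
The cost therefore grows polynomially with $N$ when $\alpha>1$, and at most polylogarithmically when $\alpha\le1$. For uniform prices it is $\kappa R^2/\theta$, up to powers of $\log N$.
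\end{remark}

{\bf Restricting the Number of Bids.} An \emph{$r$-bid policy} fixes $r$ bid values. In each slot, before seeing the price, it chooses how many workers to request at each value, up to $n_t$ in total. It receives and pays for those whose bids are at least $p_t$. Its learning algorithm is arbitrary. The one-bid and two-bid rules of~\cite{volatile} are special cases with constant requests. The square-root policy uses $H+1$ bids.

\begin{thm}[Penalty for Using $r$ Bids]\label{thm:rbids}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item On any market with prices in $[1,\Phi]$, i.i.d.\ or not, the square-root policy with budget $B$ can be replaced by an $r$-bid policy that completes no later and pays at most $\Phi^{1/r}B$.
\item Let $\Phi=2^H\le P$. There is an i.i.d.\ market with prices in $[1,\Phi]$ on which a square-root policy has cost $O(H^2\sqrt{N\kappa}R)$ and expected completion time $O(H^2\sqrt\kappa R)$. On this market, for every $r$, each $r$-bid policy that attains $(\epsilon,B,\theta)$ satisfies
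\[
B\,\theta\ge c\,\Phi^{1/r}\cdot\sqrt{N\kappa}R\cdot\sqrt\kappa R.
\]
\end{enumerate}
\end{thm}

At equal completion times, the worst-case increase in cost thus lies between $c\,\Phi^{1/r}/\log^4\Phi$ and $\Phi^{1/r}$. For $\Phi\approx\sqrt N$, one bid loses a factor $N^{1/2}$ and two bids lose $N^{1/4}$, up to logarithms. The latter bound applies, for example, to mini-batch Katyusha with one bid for each of its two batch sizes.

\section{Discussion and Conclusion}

We have determined the trade-off between cost, error, and time on spot markets, up to logarithmic factors, over all first-order algorithms and purchasing strategies. One explicit rule achieves it on every price path, and no constant number of bids can replace that rule.

Several limits remain. We do not know the best power of $H$ in Theorem~\ref{thm:main}. Our constants are large, and we report no experiments. The lower bounds use high-dimensional instances. Unlike the SGD analysis of~\cite{volatile}, our method needs each loss to be convex and each sample to be accessible to every worker. Start-up delays, stragglers, and the effect of large purchases on prices are not modeled. It would be useful to know how a charge for starting workers changes the square-root rule.

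\appendix

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $\Psi_j=G(w_j)-G^*+\frac\mu2\|z_j-w^*\|^2$, so that $\Psi_0\le2\Delta$. Fix $j$, and abbreviate $x=x_j$, $z^+=z_{j+1}$, and $w^+=w_{j+1}$. Define
\begin{align*}
D_\ell&=G(w_{a_\ell})-G(x)-\ip{\nabla G(x)}{w_{a_\ell}-x}\ge0,\\
Z&=\textstyle\sum_\ell\omega_\ell\|z^+-z_{a_\ell}\|^2\ge\|z^+-\bar z\|^2.
\end{align*}

\emph{One step.} By \eqref{eq:update},
\[
(1+\gamma)(w^+-x)=(\bar w-x)+\gamma(z^+-x)=\gamma(z^+-\bar z).
\]
Apply smoothness between $x$ and $w^+$, and strong convexity between $x$ and $w^*$. This gives
\begin{align*}
&(1+\gamma)(G(w^+)-G^*)\le\sum_\ell\omega_\ell\big(G(w_{a_\ell})-G^*-D_\ell\big)\\
&\quad+\gamma\ip{\nabla G(x)}{z^+-w^*}-\frac{\gamma\mu}2\|x-w^*\|^2+\frac{L\gamma^2}2Z.
\end{align*}
The point $z^+$ minimizes the quadratic
\[
\gamma\ip{g_j}{z}+\frac{\gamma\mu}2\|z-x\|^2+\frac\mu2\sum_\ell\omega_\ell\|z-z_{a_\ell}\|^2,
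\]
whose curvature is $(1+\gamma)\mu$. Comparing its values at $z^+$ and $w^*$ gives
\begin{align*}
&\frac{(1+\gamma)\mu}2\|z^+-w^*\|^2\le\frac\mu2\sum_\ell\omega_\ell\|z_{a_\ell}-w^*\|^2\\
&\qquad-\gamma\ip{g_j}{z^+-w^*}+\frac{\gamma\mu}2\|x-w^*\|^2-\frac\mu2Z.
\end{align*}
Adding the two inequalities and using $L\gamma^2\le\mu/2$, we obtain
\begin{align}
(1+\gamma)\Psi_{j+1}\le{}&\sum_\ell\omega_\ell(\Psi_{a_\ell}-D_\ell)-\frac\mu4Z\notag\\
&-\gamma\ip{g_j-\nabla G(x)}{z^+-w^*}.\label{eq:step}
\end{align}

\emph{Sampling errors.} For $\ell<H$, let $e_\ell$ be $g^{(\ell)}$ minus the corresponding difference of gradients of $G$. These differences telescope, so $g_j-\nabla G(x)=\sum_{\ell<H}e_\ell$.

The history before iteration $a_\ell$ determines $z_{a_\ell}$ and both points used in $g^{(\ell)}$. Given that history, $e_\ell$ has mean zero. Hence $\E\ip{e_\ell}{z_{a_\ell}-w^*}=0$. Also,
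\[
-\gamma\ip{e_\ell}{z^+-z_{a_\ell}}\le\frac{\mu\omega_\ell}4\|z^+-z_{a_\ell}\|^2+\frac{\gamma^2}{\mu\omega_\ell}\|e_\ell\|^2.
\]
The first terms on the right sum to at most $\mu Z/4$.

A convex $L$-smooth function $f$ satisfies \cite[Thm.~2.1.5]{nesterov}
\[
\frac{\|\nabla f(w)-\nabla f(x)\|^2}{2L}\le f(w)-f(x)-\ip{\nabla f(x)}{w-x}.
\]
Thus $\frac1N\sum_s\|\nabla f_s(w_{a_\ell})-\nabla f_s(x)\|^2\le2LD_\ell$ for every outcome of the sampling. Bound each variance by the second moment over all $N$ samples, and then use this inequality. We get
\[
\E\|e_0\|^2\le\frac{2L}{k_0}\E D_1,\qquad
\E\|e_\ell\|^2\le\frac{4L}{k_\ell}\E[D_\ell+D_{\ell+1}]
\]
for $1\le\ell<H$. Our parameters satisfy $1/(\omega_0k_0)\le8\omega_1$, and $1/(\omega_\ell k_\ell)=4\omega_\ell=8\omega_{\ell+1}$ for $1\le\ell<H$. Therefore
\[
\sum_{\ell<H}\frac{\gamma^2\E\|e_\ell\|^2}{\mu\omega_\ell}\le48\gamma^2\kappa\sum_\ell\omega_\ell\E D_\ell\le\sum_\ell\omega_\ell\E D_\ell.
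\]
Taking expectations in \eqref{eq:step} now yields
\[
(1+\gamma)\E\Psi_{j+1}\le\sum_\ell\omega_\ell\E\Psi_{a_\ell}.
\]

\emph{Induction.} Let $\eta=\gamma/(H+2)$. We have $j+1-a_\ell\le P_\ell$ and $\eta P_\ell\le1$, so
\[
\sum_\ell\omega_\ell e^{\eta(j+1-a_\ell)}\le1+2\eta\sum_\ell\omega_\ell P_\ell\le1+\gamma.
\]
By induction, $\E\Psi_j\le e^{-\eta j}\Psi_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:links}]
\emph{Step 1: a chain with a prescribed minimizer.} For $1\le i\le m$, set $\tau_i=4\sqrt{h_i/\kappa}$ and $\sigma_i=\tau_i+\tau_i^2$. Let $\sigma_0=0$ and $\xi_0=\Delta$, and define
\[
\alpha_i=\frac{\xi_{i-1}}{1+\sigma_{i-1}+\sigma_i},\qquad\xi_i=\frac{\alpha_i}{1+\sigma_i}.
\]
Put $\alpha_{m+1}=0$. For $0\le i\le m$, define $u_i^*>0$ by $\mu(u_i^*)^2=\xi_i-\alpha_{i+1}$. Then, for $1\le i\le m$,
\begin{equation}\label{eq:mass}
\mu(u_{i-1}^*)^2\ge\sigma_i(1+\sigma_i)\xi_i,\qquad
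\mu(u_i^*)^2\ge\frac{\sigma_i\xi_i}{1+\sigma_i}.
\end{equation}
Since $1+\sigma_{i-1}+\sigma_i\le(1+\sigma_{i-1})(1+\sigma_i)$ and $1+\sigma_i\le(1+\tau_i)^2$, we also have
\begin{equation}\label{eq:last}
\mu(u_m^*)^2=\xi_m\ge\Delta\prod_{i=1}^m(1+\tau_i)^{-6}.
\end{equation}

Let $v_0,\dots,v_m$ be distinct coordinate vectors of $\mathbb{R}^d$, chosen uniformly at random. Write $u_i=\ip{v_i}{x}$ and $x^*=\sum_iu_i^*v_i$. Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(a)=\min\{1,\max\{0,2a-1\}\}$. Link $i$ is
\[
\varphi_i(x)=\sigma_i\xi_i\,\chi\Big(\frac1{\sigma_i}\Big[(1+\sigma_i)\frac{u_{i-1}}{u_{i-1}^*}-\frac{u_i}{u_i^*}\Big]\Big).
\]
By \eqref{eq:mass}, its gradient has Lipschitz constant at most
\[
\frac{2\xi_i}{\sigma_i}\Big[\frac{(1+\sigma_i)^2}{(u_{i-1}^*)^2}+\frac1{(u_i^*)^2}\Big]
\le\frac{4\mu(1+\sigma_i)}{\sigma_i^2}\le\frac{4\mu}{\tau_i^2}=\frac{L}{4h_i}.
\]

Let $S_i$ be independent uniform subsets of the samples, with $|S_i|=\lceil N/h_i\rceil\le2N/h_i$. Set
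\[
\psi_s(x)=-\Delta\frac{u_0}{u_0^*}+\sum_{i:\,s\in S_i}\frac N{|S_i|}\varphi_i(x).
\]
Each weighted link is $L/4$-smooth, and links of equal parity use disjoint coordinates. So $\psi_s$ is convex and $L/2$-smooth. Consider
\begin{align*}
G_0(x)&=\frac\mu2\|x\|^2+\frac1N\sum_s\psi_s(x)\\
&=\frac\mu2\|x\|^2-\Delta\frac{u_0}{u_0^*}+\sum_i\varphi_i(x).
\end{align*}
At $x^*$ every argument of $\chi$ equals $1$. The derivative of $G_0$ along $v_i$ at $x^*$ is thus $\mu u_i^*-(\xi_i-\alpha_{i+1})/u_i^*=0$. Hence $x^*$ minimizes $G_0$. Moreover, $G_0(0)=0$ and $G_0(x^*)\ge-\Delta$.

\emph{Step 2: hiding the chain from distant queries.} Each $\psi_s$ vanishes at $0$ and is $M$-Lipschitz, even after any links are deleted. Here $M>0$ can be chosen independently of $d$ and of the random choices. For $W>0$, define
\begin{align*}
\zeta(x)&=2M\sqrt{\|x\|^2+W^2}-(2M+2)W,\\
f_s(x)&=\frac\mu2\|x\|^2+\zeta(x)+W\chi\Big(\frac{\psi_s(x)-\zeta(x)}W\Big).
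\end{align*}
The map $(a,b)\mapsto b+W\chi((a-b)/W)$ is convex and nondecreasing in both arguments. Hence $f_s$ is $\mu$-strongly convex. Its gradient $\mu x+\chi'\nabla\psi_s+(1-\chi')\nabla\zeta$ has Lipschitz constant at most
\[
\mu+\max\{L/2,\,2M/W\}+18M^2/W.
\]
Since $\mu\le L/4$, we can choose $W>\max\{1,3M\}\|x^*\|$ so large that this is at most $L$.

If $\|x\|\le W/(3M)$, then $\psi_s-\zeta\ge2W-3M\|x\|\ge W$. On this ball $G=G_0-3W/4$, and the ball contains $0$ and $x^*$ in its interior. Hence Assumption~\ref{as:loss} holds, with $w^*=x^*$.

If $\|x\|\ge\varrho:=(2M+2)W/M$, then $\psi_s-\zeta\le0$. The answer to such a query does not involve $\psi_s$.

Finally, fix $0<\eta\le u_m^*/2$ so small that every $\varphi_i$ and its gradient vanish when $|u_{i-1}|,|u_i|\le\eta$. Neither $\varrho$ nor $\eta$ depends on $d$.

\emph{Step 3: the simulated run.} In slot $t$, call $i=I_{t-1}+1$ the current link. Answer all queries with the links after $i$ deleted. Increase the counter if either
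\begin{itemize}
\item a sample queried in this slot lies in $S_i$ (a \emph{hit}); or
\item at least $h_i/2$ queries have now been made while $i$ was current.
\end{itemize}
Once the counter equals $m$, answer truthfully.

Let $\mathcal F_t$ consist of the market, the policy's random bits, the counter up to slot $t$, and all $v_i$ and $S_i$ with $i\le I_t$. An answer involves the current link only after a hit. So $\mathcal F_t$ determines all answers through slot $t$, and hence the next queries or the output.

By induction on $t$, the following holds given $\mathcal F_t$. The unrevealed $v_i$ are uniform among the unused coordinate vectors. The current set $S_i$ is uniform among the sets that avoid the samples queried while $i$ was current. The later sets retain their original law.

Treat the output as one more query. Call a query $x$ \emph{bad} if $\|x\|<\varrho$ and $|\ip{v_i}{x}|>\eta$ for some $v_i$ that is unrevealed when the query is made. A vector of norm below $\varrho$ has at most $(\varrho/\eta)^2$ coordinates of absolute value above $\eta$. So each query is bad with probability at most $m(\varrho/\eta)^2/(d-m)$. The number of queries is bounded independently of $d$. For large $d$, the probability of any bad query is therefore at most $\delta$.

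Suppose there is no bad query. Deleted links involve only unrevealed vectors, so the simulated and true runs coincide. If also $I_\theta<m$, the output satisfies either $u_m\le u_m^*/2$ or $\|x\|\ge\varrho\ge2\|x^*\|$. In both cases its error is at least $\mu(u_m^*)^2/8$, which exceeds $\epsilon'$ by \eqref{eq:floor} and \eqref{eq:last}. This proves (a).

\emph{Step 4: counting crossings.} At the start of a slot, fewer than $h_i/2\le N/2$ samples have been excluded from the current set. Any other sample lies in it with conditional probability at most $2|S_i|/N\le4/h_i$. If $h_i\ge h$, a hit in slot $t$ thus has conditional probability at most $4\min\{y_t,h\}/h$.

Now consider a link with $h_i\ge h$ that is crossed without a hit. The slots in which it was current contribute at least $h/2$ to $\sum_t\min\{y_t,h\}$. These slots lie in $U$ for every link crossed in $U$, except possibly the first. There is no exception if $U$ starts at slot $1$. Adding the two counts proves (b).
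\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:demand}]
Take all $h_i=k$ and
\[
m=\big\lfloor R\sqrt{\kappa/k}/50\big\rfloor\ge R\sqrt{\kappa/k}/100.
\]
The right-hand side of \eqref{eq:floor} is at least $\frac\Delta8e^{-24R/50}$, which exceeds $2\Delta e^{-R}=\epsilon$. Lemma~\ref{lem:links}(a) with $\delta=1/6$ gives $\E I_\theta\ge m/2$. By part (b), the left-hand side of \eqref{eq:demand} is at least $km/12\ge V\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Choice of the chain.} Let $m=\lceil80(H+1)/\delta\rceil J$. For $1\le i\le m$, set $h_i=k_{\nu_i}$ if $\nu_i\ge1$, and $h_i=1$ otherwise.

Each level $\ell<H$ has at most $m/P_\ell$ links, each with $h_i=P_\ell^2$. Level $H$ has $m/P$ links, and $P>\frac12\sqrt{\min\{N,\kappa\}}$. Hence
\[
\sum_{i=1}^m\ln\Big(1+4\sqrt{h_i/\kappa}\Big)\le\frac{4m(H+2\lambda)}{\sqrt\kappa}.
\]
By \eqref{eq:J}, this is $O(H^2(H+\lambda)R/\delta)$. For large enough $C_0$, condition \eqref{eq:aug} therefore implies \eqref{eq:floor}. Lemma~\ref{lem:links} gives a simulated run of the competitor with
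\begin{equation}\label{eq:success}
\Prob(I_\theta=m)\ge q-\delta/2.
\end{equation}

\emph{Progress during one of our iterations.} Condition on a market path on which the square-root policy has not completed by slot $\theta-J$. Consider only the slots up to $\theta-J$. Let $U_j$ be the interval of these slots that our policy spends on iteration $j$, excluding the slot, if any, in which that iteration completes. The path determines these intervals. Let $B_j$ be the amount that the competitor pays during $U_j$, and write $\ell=\nu_j$.

First suppose that $\ell\ge1$ or $k_0=1$. In every slot of $U_j$ with $p_t\le b_\ell$, our policy takes the entire supply and still does not finish the iteration. These slots thus offer fewer than $3k_\ell$ workers in total. All other workers in $U_j$ cost more than $b_\ell$. So the competitor's purchases satisfy
\[
\sum_{t\in U_j}y_t\le3k_\ell+B_j/b_\ell.
\]
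Let $X_j$ count the links with $h_i\ge k_\ell$ crossed during $U_j$. Lemma~\ref{lem:links}(b) and the identity $k_\ell b_\ell=\beta P_\ell$ give
\[
\E X_j\le19+\frac{6\,\E B_j}{\beta P_\ell}.
\]
Every link whose index is a multiple of $P_\ell$ has $h_i\ge k_\ell$. So at most $P_\ell(X_j+1)-1$ links are crossed during $U_j$. At most one more is crossed in the completing slot. The expected number crossed during iteration $j$ is therefore at most
\begin{equation}\label{eq:periter}
20P_{\nu_j}+6\,\E B_j/\beta.
\end{equation}

Now suppose that $\ell=0$ and $k_0>1$, so that Assumption~\ref{as:H}(ii) holds. If iteration $j$ has started, then iteration $0$, of level $H$, has completed. Hence $b_H\ge p$ and $b_0\ge2^Hp$. Any slot with nonzero supply then completes iteration $j$. So $U_j$ contains only outages, and at most one link is crossed during the iteration. Thus \eqref{eq:periter} holds in this case as well.

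\emph{Summation.} We have $\sum_{j<J}P_{\nu_j}\le(H+1)J$ and $\sum_jB_j\le B=3(H+1)J\beta$. At most $J$ links are crossed after slot $\theta-J$. On the path under consideration,
\[
\E I_\theta\le20(H+1)J+18(H+1)J+J\le\delta m/2.
\]
By Markov's inequality, $I_\theta=m$ has conditional probability at most $\delta/2$ on every such path. Comparing with \eqref{eq:success}, the remaining paths have probability at least $q-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadline}]
Let $A=3(H+1)JN/P$. Since $k_\ell/P_\ell\le N/P$, the method needs at most $A$ gradients in total. With budget $B$, the lowest bid is $b_H=B/A$. If $B<A$, the square-root policy never completes. Theorem~\ref{thm:main} therefore gives $\OPT\ge A$.

Run the square-root policy with $B=\sqrt\Phi A$ until slot $\theta-J$. After that, accept any price, so that each remaining iteration takes one slot.
\begin{itemize}
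\item If $\OPT<B$, Theorem~\ref{thm:main} shows that the first phase completes. The cost is at most $B\le\sqrt\Phi\cdot\OPT$.
\item If $\OPT\ge B$, the cost is at most $\Phi A\le\sqrt\Phi\cdot\OPT$.
\end{itemize}

For the converse, apply Theorem~\ref{thm:error} with target $\epsilon'/3$. It shows that error $\epsilon'$ can be attained in $J'=O(H^4\sqrt\kappa R)$ slots, with $A'=O(H^5\sqrt{N\kappa}R)$ gradients. Let $\theta\ge2J'$.

Consider two paths with price $\sqrt\Phi$ in the first $\lfloor\theta/2\rfloor$ slots. Afterwards the price is $1$ on the first path and $\Phi$ on the second. Their values of $\OPT$ are at most $A'$ and $\sqrt\Phi A'$, respectively.

Suppose an online policy needs at most $\rho\cdot\OPT$ on both paths. During their common first half it buys at most $\rho A'/\sqrt\Phi$ workers, because of its budget on the first path. During the second half of the second path it also buys at most $\rho A'/\sqrt\Phi$. Lemma~\ref{lem:demand} with $k=N$, applied to the second path, gives $V\sqrt N\le2\rho A'/\sqrt\Phi$. Hence $\rho\ge cH^{-5}\sqrt\Phi$.
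\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Lemma~\ref{lem:demand} with $k=1$ gives $\theta\ge V$. Fix $k$, and let $u=V/(2\theta\sqrt k)$ and $a=F^{-1}(u)$. Then $\Prob(p_t<a)\le u$. If $a>0$, splitting \eqref{eq:demand} according to whether $p_t<a$ gives
\[
V\sqrt k\le\theta ku+B/a.
\]
Thus $B\ge aV\sqrt k/2$, which also holds when $a=0$. Maximizing over $k$ yields $B\ge\Gamma(V/2,\theta)$.

For the upper bound, choose $J$ for the target $\epsilon/6$. Let $v=6(H+1)J=O(H^2\sqrt\kappa R)$, and take $B=2\Gamma(v,\theta)\le\Gamma(2v,\theta)$. Then $\beta=4\Gamma(v,\theta)/v$. We claim that
\[
F(b_\ell)\ge\frac{v}{\theta P_\ell}\qquad(0\le\ell\le H).
\]
If $\ell\ge1$ or $k_0=1$, then $b_\ell\ge\beta/(4P_\ell)$, because $N<4P^2$. The claim follows by taking $k=P_\ell^2$ in the definition of $\Gamma$. In the remaining case Assumption~\ref{as:H}(ii) holds. Then $F(b_H)>0$ implies $F(b_0)=1$, and finiteness of $\Gamma$ implies $v\le\theta$.

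An iteration of level $\ell$ takes $1/F(b_\ell)$ slots in expectation. The expected completion time is thus at most $(H+1)J\theta/v=\theta/6$. By Markov's inequality, the deadline and the error target each fail with probability at most $1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rbids}]
(i) If $b_H<1$, the original policy never completes, and there is nothing to prove. Otherwise, round each $\min\{b_\ell,\Phi\}$ up to the set $\{\Phi^{1/r},\Phi^{2/r},\dots,\Phi\}$. No bid grows by more than a factor $\Phi^{1/r}$, which gives the cost bound. Every slot accepted before is still accepted. By induction, each iteration completes no later than before.

(ii) Let prices take values in $\{1,2,4,\dots,2^H\}$, with $F(2^i)=2^i/P$ for $0\le i<H$. Give the square-root policy the budget $3(H+1)JN/P=O(H^2\sqrt{N\kappa}R)$. Then $b_\ell\ge2^{H-\ell}$, so $F(b_\ell)\ge1/P_\ell$ for all $\ell$. The expected completion time is at most $(H+1)J$.

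Now consider an $r$-bid policy. We may discard bids below $1$ and round the others down to possible prices. For each such bid $b$, we have $\Prob(p_t=b\mid p_t\le b)\ge1/2$.

Fix $a\in\{1,2,4,\dots,2^H\}$, and apply Lemma~\ref{lem:demand} with $k=(P/a)^2$. Let $a_-$ be the largest bid below $a$, or $0$ if there is none. Let $a_+$ be the smallest bid that is at least $a$, or $\infty$ if there is none.

Bids below $a$ win only when $p_t\le a_-$, which has probability $a_-/P$. The requests in slot $t$ are independent of $p_t$, also in the simulated run. So the other bids win at most $2B/a_+$ workers in expectation. Hence
\[
\frac{VP}a\le\theta\,\frac{P^2}{a^2}\cdot\frac{a_-}P+\frac{2B}{a_+}.
\]
One of the two terms on the right is at least half of the left-hand side. With $\rho_1=2\theta/V$ and $\rho_2=4B/(VP)$, this means that $a\le\rho_1a_-$ or $a\ge a_+/\rho_2$.

Lemma~\ref{lem:demand} with $k=1$ and with $k=P^2$ shows that $\rho_1,\rho_2\ge1$. So each of the $H+1$ values of $a$ lies in $[b/\rho_2,\rho_1b]$ for some bid $b$. Such an interval contains at most $1+\log_2(\rho_1\rho_2)$ powers of two. Therefore
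\[
r\big(1+\log_2(\rho_1\rho_2)\big)\ge H+1.
\]
It follows that $\rho_1\rho_2\ge\Phi^{1/r}/2$, that is, $B\theta\ge V^2P\,\Phi^{1/r}/16$. Since $P>\sqrt N/2$, this is the stated bound.
\end{proof}

\end{document}
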